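# How fine a grid does a fully automated histogram choose?

Claude

*Autonomous unpublished manuscript*

## Abstract

G-Enum builds an irregular histogram by minimising a code length over the intervals and over the granularity $G$ of the grid that carries their endpoints. We determine the granularity it selects. For $n$ observations from a smooth, positive, non-constant density $f$ on $[0,1]$, it is asymptotic to an explicit multiple of $n^{1/3}(\log n)^{2/3}$. Together with the selected number $K$ of intervals, it satisfies
$$\frac{GK^2}{n}\longrightarrow\frac{\zeta(1/2)^2}{2\pi}\left(\int_0^1\bigl|(\sqrt f)'\bigr|\right)^2$$
in probability, where $\zeta$ is the Riemann zeta function. The resolution turns out to be set by the sampling noise around the endpoints. As a consequence, dynamic programming on a suitably restricted search space finds the exact optimum over power-of-two granularities in $O(n\log n)$ operations, with probability tending to one.

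## 1. Introduction

An irregular histogram summarises a sample by a few intervals whose widths follow the shape of the data. Many automatic constructions take the endpoints from a regular grid and leave its resolution to the user.

Zelaya Mendizábal, Boullé and Rossi (2023) showed that this choice matters. For distinct observations, their enumerative Minimum Description Length (MDL) criterion returns a single interval once the grid is fine enough. Their remedy, G-Enum, treats the number $G$ of grid cells as part of the model. This step makes the method fully automated, but their analysis holds $G$ fixed and does not say which value is selected.

We answer that question for smooth densities. One might expect the grid to be just fine enough to place the endpoints where the density requires them, which suggests an order $n^{1/3}(\log n)^{1/6}$. The selected grid is finer, of order $n^{1/3}(\log n)^{2/3}$. The extra resolution lets each endpoint settle on a favourable fluctuation of the sample. We compute this gain exactly, and obtain the limiting shape of the code length as a function of $G$.

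Section 2 reviews earlier work and Section 3 recalls the criterion. Section 4 states the results, Section 5 draws a computational consequence, and Section 6 concludes. Proofs are in the appendices.

## 2. Related work

For regular histograms, selection by code length was analysed by Hall and Hannan (1988) and Yu and Speed (1992), and leads to an order of $(n/\log n)^{1/3}$ bins. Irregular MDL histograms were proposed by Rissanen, Speed and Yu (1992) and by Kontkanen and Myllymäki (2007). Kogure (1987) studied asymptotically optimal cells of unequal widths. Our formula for the number of intervals comes from the same kind of bias calculation. Such a calculation cannot identify the granularity, since multiplying $G$ by a power of $\log n$ leaves the leading term of the code length unchanged.

Among recent results, Simensen, Christensen and Hjort (2025) prove consistency and convergence rates for a closely related Bayesian histogram, with a grid size prescribed in advance. Boullé (2023) extends G-Enum to data with outliers, in the expectation that the optimal granularity stays far below its permitted maximum. The precision needed to state a cut point has been studied in the minimum message length framework (Baxter and Oliver, 1996; Fitzgibbon, Dowe and Allison, 2002). We know of no earlier result on the order of the granularity selected by G-Enum.

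Two ideas from probability underlie our argument. First, the criterion for a single split of a smooth signal is locally a Brownian motion with drift (Bühlmann and Yu, 2002). Second, monitoring a Brownian motion at discrete times produces a correction governed by
$$\beta=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826$$
(Chernoff, 1965; Siegmund and Yuh, 1982; Asmussen, Glynn and Pitman, 1995; see Dieker and Lagos, 2017). Proposition 4 below is a form of this known correction. The new step is to carry it over to a growing number of interacting endpoints whose locations are optimised jointly.

## 3. Granulated enumerative histograms

### 3.1 The G-Enum criterion

Let $x_1,\dots,x_n$ be the data, let $E$ be the number of elementary bins, and put $\epsilon=(x_{\max}-x_{\min})/(E-1)$. Let $T$ be the increasing affine map from $[0,1]$ onto $[x_{\min}-\epsilon/2,\,x_{\max}+\epsilon/2]$, and set $y_i=T^{-1}x_i$.

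A partition $C$ of $]0,1]$ has endpoints $0=c_0<\dots<c_K=1$. It is *on grid $G$* if they are all multiples of $1/G$. An interval $I=\,]c_{k-1},c_k]$ has length $\ell_I$ and contains $h_I$ of the $y_i$. In nats, the criterion is
$$c(G,C)=\log^*K+\log^*G+\log\binom{G+K-1}{K-1}+\log\binom{n+K-1}{K-1}+\log\frac{n!}{\prod_Ih_I!}+\sum_Ih_I\log(E\ell_I).\tag{1}$$
Here $\log^*$ is Rissanen's code length for integers. We use only $0\le\log^*k=O(\log 2k)$.

Write $c^\star(G)$ for the minimum of (1) over partitions on grid $G$. We allow every integer $G\le E$, and also treat the restriction to powers of two used in practice. An optimal histogram has no interval of length zero and no two adjacent empty intervals (Zelaya Mendizábal et al., 2023, Propositions 1 and 4). It therefore has $K\le2n$.

### 3.2 Assumptions

Throughout, the observations are independent with density $f$, and:

1. $f$ is positive and non-constant on $[0,1]$, with a Lipschitz derivative;
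2. $n\le E\le n^\alpha$ for an arbitrary fixed $\alpha\ge1$.

Define
$$V=\int_0^1\bigl|(\sqrt f)'\bigr|,\qquad N=\Bigl(\frac{n}{4\log n}\Bigr)^{1/3}\int_0^1\Bigl(\frac{f'^2}{f}\Bigr)^{1/3},\qquad\Gamma=\frac{\beta^2V^2n}{N^2}.$$
Thus $\Gamma$ is a constant multiple of $n^{1/3}(\log n)^{2/3}$. "With high probability" means with probability tending to one.

## 4. Theoretical properties

### 4.1 The selected granularity

Consider the normalised excess code length and the function
$$\Phi_n(G)=\frac{c^\star(G)-\min_{G'\le E}c^\star(G')}{N},\qquad\varphi(t)=\log t+\frac2{\sqrt t}-2.$$
The function $\varphi$ decreases to $0$ on $]0,1]$ and then increases.

**Theorem 1.** *Fix $\tau>1$ and $\eta>0$. With high probability, the following hold simultaneously for all $G\le E$.*

1. *If $\Gamma/\tau\le G\le\tau\Gamma$, then $|\Phi_n(G)-\varphi(G/\Gamma)|\le\eta$, and every optimal partition on grid $G$ has $|K/N-1|\le\eta$.*
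2. *Otherwise, $\Phi_n(G)\ge\min\{\varphi(\tau),\varphi(1/\tau)\}-\eta$.*

**Corollary 1.** *Let $\hat G$ and $\hat K$ be the granularity and the number of intervals of any minimiser of (1). Then, in probability,*
$$\frac{\hat G}{\Gamma}\to1,\qquad\frac{\hat K}{N}\to1,\qquad\frac{\hat G\hat K^2}{n}\to\frac{\zeta(1/2)^2}{2\pi}V^2.$$

The two integers selected by G-Enum thus give a consistent estimator of the total variation of $\sqrt f$.

**Corollary 2.** *Let $t_0=\bigl((2-\sqrt2)/\log2\bigr)^2\approx0.714$. If $G$ is restricted to powers of two, then $\hat K/N\to1$ in probability and, for every $\eta>0$, with high probability*
$$t_0-\eta\le\hat G/\Gamma\le2t_0+\eta.$$

### 4.2 Illustration of the asymptotic behaviour

For the truncated power law $f(x)=2/(1+x)^2$, we have $V^2=1/2$ and $\int(f'^2/f)^{1/3}=6(1-2^{-1/3})$. With rounded constants, Corollary 1 gives
$$\hat K\sim0.780\,(n/\log n)^{1/3},\qquad\hat G\sim0.279\,n^{1/3}(\log n)^{2/3},\qquad\hat G\hat K^2/n\to0.170.$$

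The following informal calculation explains the result. Encoding $N$ endpoints costs $N\log G$, up to terms free of $G$. Without noise, rounding them to the grid would lose an order of $N(N/G)^2\log n$ in log-likelihood. Balancing the two gives the order $n^{1/3}(\log n)^{1/6}$ mentioned in the introduction.

With noise, the log-likelihood near an endpoint fluctuates like $\sigma$ times a Brownian motion, where $\sigma$ is the step in $2\sqrt{nf}$ between the adjacent intervals. A grid of mesh $1/G$ misses its maximum by $\beta|\sigma|/\sqrt G$ on average. The steps $|\sigma|$ add up to $2V\sqrt n$. The quantity to minimise is therefore
$$N\log G+2\beta V\sqrt{n/G},$$
whose minimiser is $\Gamma$. To justify this, we must evaluate a difference of order $N$ between two random minima of order $N\log n$.

### 4.3 The cost of a grid

Set
$$\lambda=\tfrac13\log n,\quad\rho=\log\lambda,\quad\ell_0=\frac{\lambda^{-8}}N,\quad\ell_1=\frac{\lambda^2}N,\quad\gamma=\frac{\sqrt n\,f'}{\sqrt f},\quad q=\Bigl(\frac{\gamma^2}{12\lambda}\Bigr)^{1/3}.$$
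Let $s(h)=\log h!-h\log h+h$ and $R_n=n\log E+s(n)-\sum_i\log f(y_i)$. We first rule out histograms with very many intervals.

**Proposition 1.** *There are $\kappa,\kappa'>0$ such that, with high probability, $c(G,C)\ge R_n+\kappa K-\kappa'\lambda$ for all $G\le E$ and all $C$ on grid $G$ with $K\le2n$.*

**Definition 1.** A partition is *admissible* if all its lengths lie in $[\ell_0,\ell_1]$. For $I=\,]a,a+\ell]$ with midpoint $z$, and a continuous path $W$, put
$$u_I=q(z)\ell,\qquad W(I)=W(a+\ell)-W(a),\qquad\Lambda(I,W)=\gamma(z)\Bigl[\ell\,\frac{W(a)+W(a+\ell)}2-\int_IW\Bigr].$$
Define
$$H(C,W)=\log\binom{n+K-1}{K-1}+\sum_I\Bigl[\frac{\lambda u_I^3}2+\Lambda(I,W)-\frac{W(I)^2}{2\ell}-\frac12\log\bigl(2\pi nf(z)\ell\bigr)\Bigr].$$
Let $M_G(W)$ be the minimum of $H$ over admissible partitions on grid $G$, and $M_\infty(W)$ its minimum over all admissible partitions.

**Proposition 2.** *The sample can be coupled with a Brownian motion $W$ so that, with high probability, the following hold uniformly in $G\in[N,E]$ and in $C$ on grid $G$.*

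1. *If $C$ is admissible, then $c(G,C)=R_n+H(C,W)+\log\binom{G+K-1}{K-1}+o(N)$.*
2. *If $K\le N\lambda^2$, there is an admissible $C'$ on grid $G$, with $K'$ intervals, such that $c(G,C')\le c(G,C)-\frac\lambda3|K-K'|+o(N)$.*

The main step is the exact cost of restricting the endpoints to a grid.

**Theorem 2.** *For a Brownian motion $W$,*
$$\max_{\rho^{-3}\Gamma\le G\le\rho^3\Gamma}\left|\frac{M_G(W)-M_\infty(W)}{2\beta V\sqrt{n/G}}-1\right|\to0\quad\text{in probability.}$$

The proof does not evaluate either minimum to this precision. It couples two Brownian motions so that, on short blocks, the continuous maximum of one exceeds the grid maximum of the other by almost exactly $\beta/\sqrt G$. Optimal partitions can then be transferred in both directions.

## 5. Exact search in linearithmic time

Dynamic programming minimises (1) on grid $G$, with at most $K_{\max}$ intervals, in $O(G^2K_{\max})$ operations (Kanazawa, 1988). Zelaya Mendizábal et al. (2023) replace it by an $O(n\log n)$ greedy heuristic. At the selected granularity the two costs have the same order, since $\Gamma^2N\asymp n\log n$.

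**Corollary 3.** *Run dynamic programming on the powers of two $G\le\omega n^{1/3}(\log n)^{2/3}$, with $K_{\max}=\omega(n/\log n)^{1/3}$ and $\omega\ge1$. This takes $O(\omega^3n\log n)$ arithmetic operations. If $\omega$ exceeds a constant depending on $f$, then with high probability it returns a global minimiser of (1) over all powers of two $G\le E$ and all partitions.*

Letting $\omega$ grow arbitrarily slowly removes the dependence on $f$.

## 6. Conclusion

On a smooth density, G-Enum refines its grid until the cost of more precise endpoints matches the gain from fitting the noise around them. An average interval then contains an order of $\log n$ grid cells.

The results concern exact minimisers of the criterion. Our error bounds decay slowly, so we make no claim about numerical accuracy at moderate sample sizes. Densities that jump, vanish or have unbounded support are not covered.

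## Appendix A. Conventions

We take $n$ large. Implicit constants depend only on $f$ and $\alpha$, and $\kappa$ denotes a positive constant that may change. The notation $\tilde O$ hides powers of $\lambda$. We have
$$n\asymp\lambda N^3,\qquad\Gamma\asymp\lambda N,\qquad\log(n/N)=2\lambda+O(\rho).$$
With $\sigma=\operatorname{sign}(\gamma)(12\lambda|\gamma|)^{1/3}$,
$$\gamma=\sigma q,\qquad\sigma^2=12\lambda q,\qquad\int_0^1q=N,\qquad\int_0^1|\gamma|=2V\sqrt n.$$
The functions $\gamma/\sqrt n$, $q/N$ and $\sigma/\sqrt{\lambda N}$ are bounded and $\frac13$-Hölder, uniformly in $n$. Each therefore varies by $\tilde O(n^{-1/9})$ over a distance $O(\ell_1)$. In particular, every admissible partition satisfies
$$\sum_Iu_I=N+\tilde O(Nn^{-1/9}).\tag{2}$$

Cover $[0,1]$ by consecutive *tiles* of length $\ell_1$. A tile is *rough* for $W$ if some $x,x'$ within $2\ell_1$ of it satisfy
$$|W(x)-W(x')|>\rho\sqrt{|x-x'|+\ell_0}.$$
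A path is *regular* if it has at most $N\lambda^{-40}$ rough tiles and, for a fixed large $\kappa_0$,
$$|W(x)-W(x')|\le\kappa_0\sqrt{\lambda(|x-x'|+1/n)}\quad\text{for all }x,x'.\tag{3}$$

A Brownian motion is regular with high probability. Indeed, take a Gaussian union bound over increments between multiples of $\ell_0$ and over oscillations between consecutive multiples. It shows that a tile is rough with probability $O(\lambda^{20}e^{-\kappa\rho^2})$, which decays faster than any power of $\lambda$. The same argument with multiples of $1/n$ gives (3).

An interval is *rough* if it meets a rough tile. For regular $W$, an admissible partition has $O(N\lambda^{-30})$ rough intervals, and each summand of $H$ is $O(\lambda^7)$ by (3). Their total contribution $O(N\lambda^{-23})$ is absorbed in all the estimates below.

## Appendix B. Reduction to the Brownian criterion

With high probability, $x_{\min}\le\lambda/n$ and $x_{\max}\ge1-\lambda/n$. We work on this event, on which $\sup_x|Tx-x|=O(\lambda/n)$.

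### B.1 Proof of Proposition 1

We combine a test with a bound on prior mass, in the manner of Schwartz (1965). Condition on the two extreme observations. The other $n-2$ points $y_i$ are independent, with a density $f_n$ supported on $[\frac1{2E},1-\frac1{2E}]$, where $f_n/f=1+O(\lambda/n)$.

Cut $[0,1]$ into $m=100n$ cells of equal $f_n$-mass. Let $Y$ count the cells that contain none of these points. The function $\psi(v)=(1-v/m)^{n-2}$ is convex on $[0,m]$, and $\psi''$ is bounded away from zero on $[0,1]$. If a density $p$ has cell masses $v_j/m$, then
$$\mathbb E_pY-\mathbb E_{f_n}Y=\sum_j\bigl[\psi(v_j)-\psi(1)-\psi'(1)(v_j-1)\bigr]\ge\kappa\sum_j(1-v_j)_+^2.$$

Suppose $p$ is a histogram with at most $2n$ intervals and $\|p-f_n\|_1\ge1/5$, so that $\int(f_n-p)_+\ge1/10$. The two outer cells and the cells on which $p$ is not constant have total $f_n$-mass at most $0.03$. On any other cell, the integral of $(f_n-p)_+$ is at most $((1-v_j)_++o(1))/m$. Hence $\sum_j(1-v_j)_+\ge m/20$. By Cauchy–Schwarz, $\mathbb E_pY-\mathbb E_{f_n}Y\ge2\kappa_1n$ for some $\kappa_1>0$.

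Let $\mathcal A=\{Y\le\mathbb E_{f_n}Y+\kappa_1n\}$. Moving one point changes $Y$ by at most one. The bounded differences inequality gives $\mathbb P_{f_n}(\mathcal A)\to1$, and $\mathbb P_p(\mathcal A)\le e^{-2\kappa_1^2n}$ for every such $p$.

Given $C$, let $p_\theta$ be the histogram with interval masses $\theta$. Let $Q_C$ be the law of $n-2$ points drawn from $p_\theta$, with $\theta$ uniform on the simplex. If $\|p_\theta-f_n\|_1<1/5$, then $\theta$ lies in a fixed $\ell^1$-ball of radius $1/5$. Comparing volumes in the first $K-1$ coordinates bounds the probability of this by $(2/5)^{K-1}$. Thus $Q_C(\mathcal A)\le4e^{-\kappa_2K}$ for some $\kappa_2>0$ and all $K\le2n$.

Let $L_C$ be the likelihood ratio of $Q_C$ to $\mathbb P_{f_n}$. Markov's inequality gives
$$\mathbb P_{f_n}\Bigl(\mathcal A,\ L_C>n^{\alpha+2}e^{-\kappa_2K}\tbinom{G+K-1}{K-1}\Bigr)\le4n^{-\alpha-2}\tbinom{G+K-1}{K-1}^{-1}.$$
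The sum over all $G$, $K$ and $C$ is at most $8/n$.

Finally, the Dirichlet integral shows that the last three terms of (1) equal $n\log E-\log\mathbb E_\theta\prod_{i=1}^np_\theta(y_i)$. The two extreme points contribute a factor at most $G^2$ to the product. Therefore
$$c(G,C)\ge R_n+\log\tbinom{G+K-1}{K-1}-\log L_C-O(\lambda),$$
and the claim follows. ∎

### B.2 Proof of Proposition 2

Let $F$ be the distribution function of $f$. By Komlós, Major and Tusnády (1975), there is a Brownian motion $B$ such that, with high probability and uniformly in $x$,
$$\#\{x_i\le x\}-nF(x)=\sqrt n\,\bigl[B(F(x))-F(x)B(1)\bigr]+O(\lambda).$$
Define $W$ by $B(F(x))=\int_0^x\sqrt f\,dW$, and assume that $B$ and $W$ satisfy (3). Since $Tx-x=O(\lambda/n)$, the same approximation holds for $\nu(x)=\#\{y_i\le x\}-nF(x)$. Hence, for every interval $I$,
$$\nu(I)=O\bigl(\sqrt{n\ell_I\lambda}+\lambda\bigr).\tag{4}$$
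Integration by parts also gives, for $x,x',z$ in a common interval of length $\ell_1$,
$$\nu(x)-\nu(x')=\sqrt{nf(z)}\,\bigl(W(x)-W(x')\bigr)+\tilde O(n^{1/6}).\tag{5}$$

Let $\bar f_I$ be the mean of $f$ on $I$, and put $\mu_I=n\ell_I\bar f_I$. Define
$$d(I)=h_I\log\frac{h_I}{\mu_I}-h_I+\mu_I\ge0,\qquad r(I)=\sum_{y_i\in I}\log\frac{\bar f_I}{f(y_i)}.$$
Rearranging (1) gives
$$c(G,C)-R_n=\log\tbinom{G+K-1}{K-1}+\log\tbinom{n+K-1}{K-1}-\sum_I\bigl[d(I)+r(I)+s(h_I)\bigr]+O(\lambda).\tag{6}$$
The function $s$ is increasing, with $s(0)=0$ and $s(h)=\frac12\log(2\pi h)+O(1/h)$.

**Part 1.** Let $I$ have length $\ell\in[\ell_0,\ell_1]$ and midpoint $z$. Taylor expansion with (4) and (5) gives, up to $\tilde O(n^{-1/6})$,
$$d(I)=\frac{W(I)^2}{2\ell},\qquad s(h_I)=\frac12\log\bigl(2\pi nf(z)\ell\bigr).$$
Put $\chi=\log(\bar f_I/f)$, so that $r(I)=n\int_If\chi+\int_I\chi\,d\nu$. The first term is
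$$-\gamma(z)^2\ell^3/24+O(n\ell^4)=-\lambda u_I^3/2+\tilde O(n^{-1/3}).$$
On $I$ we have $\chi(x)=-(f'/f)(z)(x-z)+O(\ell^2)$ and $\chi'(x)=-(f'/f)(z)+O(\ell)$. Integrating by parts and using (5), the second term is $-\Lambda(I,W)+\tilde O(n^{-1/6})$. There are at most $N\lambda^8$ intervals, so the errors sum to $o(N)$.

**Part 2.** We split long intervals, bound $d$, and then merge short intervals.

*Splitting.* Add $O(N/\lambda^2)$ grid points so that every length is at most $\ell_1/2$. The sum of $d+r$ is a maximised log-likelihood ratio and cannot decrease. The other terms of (6) change by $O(\lambda)$ per added point. The total cost is $O(N/\lambda)$, and now $K\le2N\lambda^2$.

*A bound on $d$.* We claim that, with high probability, in every partition with lengths in $[1/E,\ell_1]$, all but $O(Nn^{-1/20})$ intervals satisfy
$$d(I)\le\log\frac1{N\ell_I}+\frac\lambda5.\tag{7}$$
Discard the two outer intervals. Any other $I$ is mapped by $F\circ T$ to an interval $J$ that contains $h_I$ points of the uniform sample $F(x_i)$, with $n|J|=\mu_I(1+O(\lambda/n))$. Up to $o(1)$, $d(I)$ equals $\mu\,\xi(h_I/\mu)$, where $\mu=n|J|$ and $\xi(v)=v\log v-v+1$.

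Fix a point $z$ and a scale $\delta$ between $\kappa/E$ and $O(\ell_1)$. Consider all $J\ni z$ with $\delta\le|J|\le\delta'=(1+1/\lambda)\delta$. Put $t=\log(1/(N\delta))+\lambda/6$, which is positive and $O(\lambda)$. If $J$ contains $h$ points and $\mu\xi(h/\mu)>t$, then $h/\mu$ lies beyond one of the at most two positive solutions $v$ of $\xi(v)=t/(n\delta')$. For that solution,
$$h\log v-\mu(v-1)\ge\mu\xi(v)\ge t-O(1).$$

For a Poisson process of rate $n$, the quantity $v^he^{-\mu(v-1)}$ is a product of two independent positive martingales of mean one, indexed by the distances from $z$ to the ends of $J$. Each supremum exceeds $e^x$ with probability at most $e^{-x}$. Their product therefore exceeds $e^x$ with probability at most $(1+x)e^{-x}$.

Conditioning on a total of $n$ points multiplies this probability by $O(1)$, because the event depends on a window of length at most $1/2$. The pair $(z,\delta)$ thus fails with probability $O(\lambda N\delta n^{-1/18})$.

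Now let $\delta$ range over $O(\lambda^2)$ geometrically spaced values, and $z$ over the multiples of $\delta$. The expected number of failing pairs is $O(\lambda^3Nn^{-1/18})$. Disjoint intervals correspond to distinct pairs, so Markov's inequality proves the claim.

Moreover, (4) gives $d(I)=O(\lambda^2)$ for every interval: use $d\le\nu(I)^2/\mu_I$ when $\mu_I\ge1$, and $h_I=O(\lambda)$ otherwise. The exceptions to (7) therefore contribute $o(N)$.

*Merging.* From left to right, delete each interior endpoint lying less than $\ell_0$ from the last one kept. Delete the last remaining interior endpoint if it lies within $\ell_0$ of $1$. The result $C'$ is admissible.

Consider a new interval $J$ made of $j\ge2$ old intervals $I_i$, and let $I_*$ be the longest of them. The others have total length at most $2\ell_0$. We have $\bar f_{I_i}-\bar f_J=O(\ell_1)$ and $\bar f_{I_*}-\bar f_J=O(\ell_0)$. By (4) and $\log x\le x-1$,
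$$\begin{aligned}\sum_ir(I_i)-r(J)&=\sum_ih_{I_i}\log\frac{\bar f_{I_i}}{\bar f_J}\\&\le n\sum_i\ell_{I_i}\frac{(\bar f_{I_i}-\bar f_J)^2}{\bar f_J}+O\bigl(j\ell_1\sqrt{n\ell_0\lambda}+\ell_0\sqrt{n\ell_1\lambda}\bigr)=O(j).\end{aligned}$$
Also $d(J)\ge0$ and $s(h_J)\ge s(h_{I_*})$. Since $I_*$ has length at least $\ell_0/j$, (7) gives $d(I_*)\le(j-1)\lambda/4$. Each other $I_i$ has $d(I_i)\le\log(G/N)+\lambda/5$ and $s(h_{I_i})\le\lambda+O(\rho)$.

Apart from the exceptions, the sum in (6) therefore drops by at most $\log(G/N)+3\lambda/2$ per deleted endpoint. Each deletion lowers the two binomial terms by at least
$$\log(G/K)+\log(n/K)\ge\log(G/N)+2\lambda-O(\rho).$$
The net saving is at least $\lambda/3$ per deletion. Only $O(N/\lambda^2)$ endpoints were added, so part 2 follows. ∎

## Appendix C. Three auxiliary results

### C.1 Nearly optimal partitions

Call an admissible partition *balanced* if $\sum_I(u_I-1)^2(u_I+2)\le N\lambda^{-0.4}$.

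**Proposition 3.** *Let $W$ be regular.*

1. *An admissible $C$ with $H(C,W)\le\frac32\lambda N+N\lambda^{0.55}$ is balanced.*
2. *For $\rho^{-3}\Gamma\le G\le\infty$, we have $M_G=\frac32\lambda N+O(N\rho\sqrt\lambda)$. Some balanced partition on grid $G$ (unrestricted if $G=\infty$) has all lengths at most $0.9\ell_1$ and $H\le M_G+O(N/\lambda)$.*
3. *A balanced partition has $O(N\lambda^{-0.4})$ intervals with $u_I<1/2$, and*
$$\sum_I|u_I-1|(u_I+2)=O(N\lambda^{-0.2}),\qquad K=N+O(N\lambda^{-0.2}),\qquad\sum_{k=1}^{K-1}|\sigma(c_k)|\sim2V\sqrt n.$$

*Proof.* On an interval that is not rough,
$$\Lambda=O(\rho|\gamma(z)|\ell^{3/2})=O(\rho\sqrt\lambda\,u_I^{3/2}),\qquad W(I)^2/\ell=O(\rho^2).$$
Its summand in $H$ is therefore
$$\lambda u_I^3/2-\lambda+O\bigl(\rho\sqrt\lambda\,(1+u_I^3)\bigr).\tag{8}$$
The binomial term is $K(2\lambda+O(\rho))$. Hence
$$H=\bigl(1+O(\rho/\sqrt\lambda)\bigr)\,\lambda\sum_I(1+u_I^3/2)+o(N).$$
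Since $1+u^3/2=3u/2+(u-1)^2(u+2)/2$, equation (2) gives part 1 and the lower bound in part 2.

For the upper bound, take $\lceil N+2/\ell_1\rceil$ intervals of equal mass under $q+2/\ell_1$, and round their endpoints to the grid. This partition is admissible, with $u_I\le1+O(\rho^3/\lambda)$.

Next take a minimiser. Split each interval longer than $0.9\ell_1$ at the grid point nearest its midpoint. There are $O(N/\lambda^2)$ such intervals. Each half has $u\le0.6u_I+o(1)$, so by (8) each split costs at most $O(\lambda)$. The result is balanced by part 1.

In part 3, the count is immediate, and with (2) it gives $K=O(N)$. Cauchy–Schwarz then gives the first estimate, and (2) gives the second. For the third, replace each $|\sigma(c_k)|$ by $|\sigma(z)|u_I=|\gamma(z)|\ell$ for an adjacent interval. The total error is $o(N\sqrt{\lambda N})=o(\sqrt n)$, and what remains is a Riemann sum for $\int|\gamma|$. ∎

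### C.2 Coupling two maxima

**Proposition 4.** *For every integer $b\ge1$ and real $y$, there is a coupling of two Brownian bridges $Z,Z'$ from $0$ to $y$ on $[0,b]$ such that*
$$m=\max_{j=0,\dots,b}Z(j)\ \le\ m'=\max_{0\le t\le b}Z'(t).$$
*For each $\eta>0$ there is $r_0$, independent of $b$ and $y$, with the following property. If, for $x=m$ or for $x=m'$, both $x$ and $x-y$ lie in $[r_0,b/r_0]$, then $|m'-m-\beta|\le\eta$.*

*Proof.* For a single bridge, let $m^d$ and $m^c$ be the discrete and continuous maxima, with distribution functions $P_d$ and $P_c$. We use three classical facts.

- Above $\max(0,y)$, $m^c$ has density $p(w)=\frac{2(2w-y)}be^{-2w(w-y)/b}$.
- Put $g_w(t)=w(2\pi t^3)^{-1/2}e^{-w^2/2t}$ and $w'=w-y$. Given $m^c=w$, the time $S$ of the maximum has density $g_w(t)g_{w'}(b-t)/g_{w+w'}(b)$. Given also $S$, the paths $w-Z(S-t)$ and $w-Z(S+t)$ are distributed as the norms of independent three-dimensional Brownian bridges. These run from $0$ to $(w,0,0)$ in time $S$, and from $0$ to $(w',0,0)$ in time $b-S$ (Williams, 1974; Asmussen et al., 1995).
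- If $R$ is a two-sided three-dimensional Bessel process and $U$ is an independent uniform variable on $[0,1]$, then $\mathbb E\min_{j\in\mathbb Z}R(U+j)=\beta$ (Asmussen et al., 1995; Dieker and Lagos, 2017, Proposition 1).

Take any sequence along which $x$ and $x-y$ tend to infinity and are both $o(b)$. Then
$$\frac{P_d(x)-P_c(x)}{p(x)}=\int_0^\infty\frac{p(x+v)}{p(x)}\,\mathbb P(m^c-m^d\ge v\mid m^c=x+v)\,dv.\tag{9}$$
The density ratio tends to $1$ and is at most $1+v$.

To dominate the probability, consider the nearest integer on the longer side of $S$. It shows that $m^c-m^d$ is stochastically at most $|X|+2\max(w,w')/b\le|X|+1+v/2$, where $X$ is a standard Gaussian vector in $\mathbb R^3$. The integrand thus has an integrable bound.

Fix $v$ and put $w=x+v$. For $t\le b/2$,
$$g_{w'}(b-t)/g_{w+w'}(b)\le3e^{w(w+2w')/2b}=e^{o(w)}.$$
For fixed $A$ we have $\int_0^{Aw}g_w\le2e^{-w/2A}$. Hence $S/w\to\infty$ in probability, and by symmetry $(b-S)/w'\to\infty$.

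In this range the logarithmic derivative of the density of $S$ tends uniformly to zero, so the fractional part of $S$ becomes uniform. Uniformly given $S$ in this range, the two three-dimensional bridges converge in law to Brownian motions on bounded time intervals.

Distant integers do not matter. A bridge of duration $S$ has norm at most $v$ at time $t$ with probability $O(v^3\min(t,S-t)^{-3/2})$. The sum over unit-spaced times in $[A,S-A]$ is $O(v^3A^{-1/2})$. Times after $S-A$ contribute $o(1)$, because $w\to\infty$. The other side is treated in the same way.

Thus $m^c-m^d$ converges conditionally in law to $\min_jR(U+j)$, and (9) tends to $\beta$. Since also $P_c(x+t)-P_c(x)=p(x)(t+o(1))$ for fixed $t$, we obtain
$$P_c(x+\beta-\eta)\le P_d(x)\le P_c(x+\beta+\eta)\tag{10}$$
whenever $x,x-y\in[r,b/r]$ and $r=r(\eta)$ is large enough.

Define $m=P_d^{-1}(U)$ and $m'=P_c^{-1}(U)$ from one uniform variable, and draw $Z,Z'$ from their conditional laws given these values. Since $P_d\ge P_c$, we have $m\le m'$. By (10), $m\le x$ implies $m'\le x+\beta+\eta$, and $m>x$ implies $m'>x+\beta-\eta$. Taking $r_0$ sufficiently larger than $r$, we apply these implications with $x$ near $m$ or near $m'-\beta\pm\eta$. ∎

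### C.3 Moving the endpoints

**Proposition 5.** *Let $\ell_0\le\Delta\le\lambda^{-0.89}/N$. Let $W,W'$ be regular paths such that every point of $[0,1]$ is within $\Delta$ of a point where they agree, and $|\int_0^1\gamma(W'-W)|\le N/\lambda$. Let $C$ be balanced, with lengths at most $0.9\ell_1$.*

*Suppose $0=c_0'\le\dots\le c_K'=1$ satisfy $|c_k'-c_k|\le\Delta$, and that distinct values among them are at least $\ell_0$ apart. Then they define an admissible partition $C'$, and*
$$H(C',W')\le H(C,W)+\sum_{k=1}^{K-1}\sigma(c_k)\bigl(W'(c_k')-W(c_k)\bigr)+O(N\lambda^{-0.08}).$$

*Proof.* Admissibility is clear. Pair $I=\,]c_{k-1},c_k]$ with $I'=\,]c'_{k-1},c'_k]$, setting all terms of an empty $I'$ to zero. Intervals that are rough for either path are negligible. So are the errors from evaluating $f$, $\gamma$, $q$ or $\sigma$ at different points near $I$.

Put $D_k=W'(c_k')-W(c_k)$. On the remaining intervals, $D_{k-1}$ and $D_k$ are $O(\rho\sqrt\Delta)$. Within $\Delta$ of $I$, both paths stay within $O(\rho\sqrt{\ell+\Delta})$ of $W(c_{k-1})$.

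*Cubic terms.* Let $\delta_I=u_{I'}-u_I=O(N\Delta)$. Then
$$u_{I'}^3-u_I^3=3\delta_I+3(u_I^2-1)\delta_I+O\bigl((1+u_I)\delta_I^2\bigr).$$
By (2), $\sum_I\delta_I=\tilde O(Nn^{-1/9})$. By Proposition 3, the cubic terms change in total by
$$O\bigl(\lambda\cdot N\Delta\cdot N\lambda^{-0.2}+\lambda N(N\Delta)^2\bigr)=O(N\lambda^{-0.09}).$$

*Linear terms.* Subtracting the constant $W(c_{k-1})$ from both paths leaves $\Lambda$ unchanged. This gives
$$\Lambda(I',W')-\Lambda(I,W)=\sigma(z)u_I\frac{D_{k-1}+D_k}2-\int_I\gamma(W'-W)+O\bigl(\rho|\gamma(z)|\Delta\sqrt{\ell+\Delta}\bigr).$$
Since $\gamma^2=12\lambda q^3$, the error is $O(\rho\sqrt\lambda\,N\Delta\,(1+u_I))$, which sums to $O(\rho N\lambda^{-0.39})$. The integrals sum to $O(N/\lambda)$. Replacing $u_I$ by $1$ costs
$$O\Bigl(\rho\sqrt{\lambda N\Delta}\sum_I|u_I-1|\Bigr)=O(\rho N\lambda^{-0.145}).$$
What remains is $\sum_k\sigma(c_k)D_k$, up to two boundary terms of size $O(\lambda)$.

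*Other terms.* The rest of $H$ is $\Pi(K)-\sum_Ie(I,W)$, where
$$\Pi(K)=\log\tbinom{n+K-1}{K-1}-\lambda K,\qquad e(I,W)=\frac{W(I)^2}{2\ell}+\frac12\log\bigl(2\pi n^{1/3}f(z)\ell\bigr).$$
The function $\Pi$ increases for $K\le N\lambda^8$, and $C'$ has at most $K$ intervals. If $u_I\ge1/2$, then $\ell\ge\kappa/N$ and $e$ changes by $O(\rho^2\sqrt{N\Delta})$. On the other $O(N\lambda^{-0.4})$ intervals it changes by $O(\rho^2)$. Both totals are within the stated error. ∎

## Appendix D. Proofs of the main results

### D.1 Proof of Theorem 2

Fix $\eta\in\,]0,\beta[$ and a sequence $G=G_n$ in the stated range. Put $b=\lceil\lambda^{0.1}\rceil$ and $\Delta=b/G$, which lies in the range of Proposition 5. Note that
$$2\beta V\sqrt{n/G}=2N\sqrt{\Gamma/G}\ge2N\rho^{-3/2},\qquad|\sigma|/\sqrt G=O\bigl(\sqrt{\Gamma/G}\bigr).$$

**The coupling.** Draw $\theta$ uniformly from $\{0,\dots,b-1\}$. The grid points $j/G$ with $j\equiv\theta\pmod b$ are *knots*, and the intervals $]a,a+\Delta]$ between consecutive knots are *blocks*. Let $W$ and $W'$ coincide with one Brownian motion at the knots and on the two leftover end pieces.

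On each block, let $\varsigma=\pm1$ be the sign of $\sigma(a)$, with $\varsigma=1$ if $\sigma(a)=0$. Put
$$Z(t)=-\varsigma\sqrt G\,\bigl(W(a+t/G)-W(a)\bigr),\qquad0\le t\le b,$$
and define $Z'$ likewise from $W'$. Given the values at the knots, couple $Z$ and $Z'$ by Proposition 4, independently across blocks.

Conditionally on $\theta$, each of $W,W'$ is a Brownian motion. Each is therefore independent of $\theta$, and both are regular with high probability. Subtracting the linear interpolation on each block writes $\int\gamma(W'-W)$, given $\theta$, as a difference of two centred Gaussian variables of variance $O(n\Delta^2)=\tilde O(n^{1/3})$. The paths thus satisfy the assumptions of Proposition 5 with high probability.

**Ties with a knot.** Let $C$ be a balanced partition chosen as a function of $W$. Call an endpoint $c_k$ *tied* if a knot $g$ bounding its block has $|W(g)-W(c_k)|\le2\rho/\sqrt G$. We claim that, with high probability, at most $N\lambda^{-0.04}$ endpoints are tied.

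Call a grid point $g$ *crowded* if more than $\rho^3\sqrt b$ grid points $g'\in[g,g+2\Delta]$ have $|W(g')-W(g)|\le4\rho/\sqrt G$. From any start, a standard Gaussian walk of $2b$ steps visits a given interval of length $8\rho$ an expected $O(\rho\sqrt b)$ times. By Markov's inequality and the strong Markov property, $g$ is crowded with probability at most $e^{-\kappa\rho^2}$.

With high probability there are then at most $N\lambda^{-40}$ crowded points. Only $O(N\lambda^{-30})$ endpoints lie within $\Delta$ of one of them, or of $0$ or $1$.

For any other endpoint $c_k$, at most $\rho^3\sqrt b$ grid points $g$ within $\Delta$ of it have $|W(g)-W(c_k)|\le2\rho/\sqrt G$. Otherwise the leftmost of them would be crowded. Given $W$, each knot bounding the block of $c_k$ is uniform among $b$ grid points. So $c_k$ is tied with conditional probability at most $2\rho^3/\sqrt b$, and Markov's inequality proves the claim. The same holds with $W'$ in place of $W$.

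In the next two steps, endpoints in the end pieces are sent to $0$ or $1$. These endpoints, and those in rough tiles, contribute negligibly to the sum in Proposition 5. On the blocks of all other endpoints, $m$, $m'$ and $|y|$ are $O(\rho\sqrt b)=o(b)$.

**From the grid to the continuum.** Take the partition $C$ on grid $G$ given by part 2 of Proposition 3 for $W$. Send each $c_k$ to the point of its block where $Z'$ is maximal. If needed, shift that point by at most $\ell_0$ to keep it at distance at least $\ell_0$ from the knots.

Write $Z_k$ for the value of $Z$ corresponding to $c_k$. By (3),
$$\sigma(c_k)\bigl(W'(c_k')-W(c_k)\bigr)=-\frac{|\sigma(c_k)|}{\sqrt G}(m'-Z_k)+O(1/\lambda).$$
We always have $m'\ge m\ge Z_k$. If $c_k$ is not tied, there are two cases.

- If $m\ge Z_k+1$, then $m'-Z_k\ge1>\beta$.
- Otherwise both knot values $0$ and $y$ are below $Z_k+1$, and hence below $Z_k-2\rho$. Then $m$ and $m-y$ exceed $2\rho$, and Proposition 4 gives $m'-Z_k\ge\beta-\eta$.

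Propositions 3 and 5 yield, with high probability,
$$M_\infty(W')\le M_G(W)-(\beta-2\eta)\,2V\sqrt{n/G}.$$

**From the continuum to the grid.** Now take the unrestricted partition given by part 2 of Proposition 3 for $W'$, and define ties using $W'$. Send each $c_k$ to the grid point of its closed block where $Z$ is maximal. Writing $Z_k'$ for the value of $Z'$ corresponding to $c_k$,
$$\sigma(c_k)\bigl(W(c_k')-W'(c_k)\bigr)=\frac{|\sigma(c_k)|}{\sqrt G}(Z_k'-m)+O(1/\lambda).$$
There are again two cases.

- If $Z_k'>\max(0,y)+2\rho$, then $m'$ and $m'-y$ exceed $2\rho$. Proposition 4 gives $Z_k'-m\le m'-m\le\beta+\eta$.
- Otherwise $Z_k'-m\le2\rho$, since $m\ge\max(0,y)$. Moreover $Z_k'-m\le0$ unless $c_k$ is tied.

Tied endpoints contribute $O(\rho N\lambda^{-0.04}\sqrt{\Gamma/G})$. Proposition 5, with the paths exchanged, gives with high probability
$$M_G(W)\le M_\infty(W')+(\beta+2\eta)\,2V\sqrt{n/G}.$$
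Since $\eta$ is arbitrary,
$$M_G(W)-M_\infty(W')=(1+o_P(1))\,2\beta V\sqrt{n/G}.\tag{11}$$

**Concentration.** Let $W$ be regular, and let $v$ be absolutely continuous with $v(0)=0$ and $\|v'\|_2\le\lambda$. We have $\Lambda(I,v)=\gamma(z)\int_I(x-z)v'(x)\,dx$. By Cauchy–Schwarz, for every admissible $C$,
$$|H(C,W+v)-H(C,W)|\le\lambda\Bigl(\sum_I\gamma(z)^2\ell^3\Bigr)^{1/2}+\lambda\Bigl(\sum_I\frac{W(I)^2}\ell\Bigr)^{1/2}+\lambda^2=\tilde O(n^{1/6}).$$

By the Gaussian isoperimetric inequality (Borell, 1975), a Brownian path can be moved by such a $v$ into any given set of Wiener measure at least $1/2$, except with probability $e^{-\lambda^2/2}$. Let $M$ be $M_G$ or $M_\infty$, and apply this to the sets where $M$ is at most, or at least, its median. We obtain
$$\mathbb P\bigl(W\text{ regular},\ |M(W)-\operatorname{med}M|>n^{1/4}\bigr)\le2e^{-\lambda^2/2}.\tag{12}$$

By (11) and (12), $\operatorname{med}M_G-\operatorname{med}M_\infty\sim2\beta V\sqrt{n/G}$. This holds along every sequence $G_n$ in the range, and hence uniformly. A union bound in (12) over the fewer than $n$ values of $G$ completes the proof. ∎

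### D.2 Proof of Theorem 1

Take the Brownian motion $W$ of Proposition 2, and work on an event of high probability on which it is regular and the preceding estimates hold. Put
$$A_n=R_n+M_\infty+N\log(e\Gamma/N),\qquad t=G/\Gamma.$$
The coefficient $\binom{G+K-1}{K-1}$ lies between $G^{K-1}/(K-1)!$ and $(G+K)^{K-1}/(K-1)!$. For a balanced partition and $N\le G\le\rho^3\Gamma$, Stirling's formula and Proposition 3 therefore give
$$-o(N)\le\log\tbinom{G+K-1}{K-1}-N\log(eG/N)\le O(N^2/G)+o(N).\tag{13}$$

**Upper bound.** For $\rho^{-3}\le t\le\rho^3$, a partition attaining $M_G$ is balanced. Proposition 2, Theorem 2 and (13) give
$$\frac{c^\star(G)-A_n}N\le\log t+\frac{2+o(1)}{\sqrt t}+o(1).\tag{14}$$

**Lower bound.** Let $G\ge N$ and let $C$ be optimal on grid $G$. We may assume $c^\star(G)\le A_n+\rho N$, since otherwise the required lower bounds are immediate. Proposition 1 then gives $K=O(\lambda N)$.

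Let $C'$ be given by part 2 of Proposition 2. Part 1 of that proposition gives $H(C',W)\le M_\infty+O(\rho N)$, so $C'$ is balanced. The optimality of $C$ forces $K-K'=o(N)$, and hence $K\sim N$. By (13) and the monotonicity of the binomial term in $G$,
$$\frac{c^\star(G)-A_n}N\ge\frac{M_G-M_\infty}N+\log\min(t,\rho^3)-o(1).\tag{15}$$

There are four ranges.

- If $\rho^{-3}\le t\le\rho^3$, Theorem 2 shows that (15) matches (14).
- If $t>\rho^3$, the right side of (15) is at least $3\log\rho-o(1)$.
- If $N\le G<\rho^{-3}\Gamma$, choose a multiple $G'$ of $G$ in $[\rho^{-3}\Gamma,2\rho^{-3}\Gamma]$. Then $M_G\ge M_{G'}\ge M_\infty+N\rho^{3/2}$, whereas $\log t\ge-\rho-O(1)$.
- If $G<N$, choose a multiple $G'$ in $[N,2N]$. Evaluating the same partition on grid $G'$ in (1) gives $c^\star(G)\ge c^\star(G')-O(N)$, and the previous case applies to $G'$.

In the last three ranges, $(c^\star(G)-A_n)/N$ tends to infinity uniformly. The function $\log t+2/\sqrt t$ has minimum $2$ at $t=1$. Hence $\min_Gc^\star(G)=A_n+2N+o(N)$, and both assertions follow. ∎

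### D.3 Proofs of the corollaries

At a global minimiser, $\Phi_n(\hat G)=0$. Corollary 1 follows from Theorem 1 by taking $\tau$ arbitrarily close to $1$ and $\eta$ sufficiently small.

For Corollary 2, $t_0$ is the solution of $\varphi(t)=\varphi(2t)$. Some power of two lies in $[t_0\Gamma,2t_0\Gamma]$, and it has $\varphi(G/\Gamma)\le\varphi(t_0)$. Outside $[t_0-\eta,2t_0+\eta]$, the function $\varphi$ exceeds $\varphi(t_0)$ by a fixed amount. Theorem 1 with a large $\tau$ gives the claim.

For Corollary 3, the counts on all the nested grids and a table of log-factorials cost $O(n+\omega n^{1/3}(\log n)^{2/3})$ operations. The costs $O(G^2K_{\max})$ form a geometric series with sum $O(\omega^3n\log n)$. By Corollary 2, once $\omega$ is large enough, the restricted search space contains a global minimiser with high probability. ∎
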